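\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath, amsfonts, amssymb}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{frontmatter}

\title{On the Excess Time of Boundedly Rational User Equilibria: Remainder-Free Bounds and Their Worst-Case Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Boundedly Rational User Equilibrium, every driver takes a route at most $\epsilon$ slower than the fastest one. Massicot and Langbort showed that the average travel time then exceeds its exact equilibrium value by at most $\mathcal L_{\mathcal G}\epsilon+o(\epsilon)$. The factor $\mathcal L_{\mathcal G}$ depends on the graph in an unspecified way, and the remainder also depends on the latencies and the demand. We remove the remainder: on any directed graph with $n$ vertices, for all continuous nondecreasing latencies, all demands and all $\epsilon$, no driver loses more than $n\mathcal L_{\mathcal G}^2\epsilon$. We then determine the worst case of the factor, with or without remainder. It is exactly $n-1$ for one origin (parallel edges allowed), and $2^{\Theta(kn)}$ for $k$ origins when $2\leq k\leq n$, hence $2^{\Theta(n^2)}$ overall. From three origins on, this growth occurs even if all latencies are affine with the same slope, whereas with two origins and comparable positive slopes the factor is polynomial in the size of the graph.
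\end{abstract}

\end{frontmatter}

\section{Introduction}

Most predictions about congested road networks rest on the User Equilibrium (UE) of \citet{wardrop1952}, in which nobody can save time by changing routes. Since \citet{beckmann1956}, it has been known that UE travel times are unique and can be found by convex optimization. Real drivers ignore small savings, however. A Boundedly Rational User Equilibrium ($\epsilon$-BRUE) accounts for this by allowing any route within $\epsilon$ of the fastest \citep{di2013}. A planner who computes with the UE then needs to know how much worse an $\epsilon$-BRUE can be.

\citet{massicot2024} answered this question to first order. They proved that the average excess time of an $\epsilon$-BRUE is at most $\mathcal L_{\mathcal G}\epsilon+o(\epsilon)$, where the \emph{inefficiency factor} $\mathcal L_{\mathcal G}$ depends only on the graph $\mathcal G$. They also found graphs with $3N+1$ vertices on which $\mathcal L_{\mathcal G}\geq N$. Their proof is by compactness and gives no estimate of the factor or of the remainder. For a given positive $\epsilon$, the constant they obtain may depend on the latencies and the demand.

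More is known about neighboring problems. For a multiplicative tolerance and polynomial latencies, \citet{christodoulou2011}, \citet{takalloo2020} and \citet{cheng2026} give bounds that are independent of the graph; the last of these works shows that the relative loss is of order $\sqrt\epsilon$ in the worst case. For arbitrary latencies and a single trip on $n$ vertices, \citet{kleer2017} place the first-order coefficient of the relative loss between about $n/2$ and about $n$. When drivers misperceive individual edges, \citet{kleer2019} find a loss that is linear in $n$ for a common origin and can be exponential in $n$ otherwise. For the maximum-latency price of anarchy with $m$ edges and $k\geq2$ trips, \citet{lin2011} prove a lower bound $2^{\Omega(n)}$ and an upper bound $2^{O(\min\{kn,\,m\log n\})}$. Outside of game theory, \citet{lin2027} recently showed that integer weights realizing prescribed shortest paths from $k\geq3$ roots may need $\Theta(kn)$ bits, while $\Theta(\log n)$ bits suffice for two roots. His construction is the closest antecedent of our lower bound.

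In this article, we strengthen the theorem of Massicot and Langbort in two ways. First, we remove its remainder on every graph: each driver, and not only the average one, loses at most $n\mathcal L_{\mathcal G}^2\epsilon$, whatever the latencies, the demand and $\epsilon$. Second, we determine how large the best constant can be. With at most $n$ vertices and $k$ origins, it is exactly $n-1$ if $k=1$ (parallel edges allowed) and $2^{\Theta(kn)}$ if $2\leq k\leq n$. The growth of the inefficiency factor over all graphs, previously known to be at least linear, is therefore $2^{\Theta(n^2)}$.

This growth does not require extreme latencies. With three origins or more, it occurs when every latency is affine with slope $1$ and every route has at most two edges. With two origins it occurs with slopes $0$ and $1$, but not with comparable positive slopes. The same construction shows that, for each small $\epsilon$, some unit-slope, unit-demand network on $O(\sqrt{\log(1/\epsilon)})$ vertices has an average excess time of order at least $\sqrt\epsilon/\log(1/\epsilon)$.

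Section~\ref{sec:model} sets up the model. Section~\ref{sec:upper} presents the remainder-free bounds and their consequence for public signals. Section~\ref{sec:lower} presents the lower bound and the role of the slopes. The main text explains the idea behind each result, and the appendix contains the complete proofs.

\section{Formal model}
\label{sec:model}

\subsection{Networks and equilibria}

We use the model of \citet{massicot2024}. A \emph{network} $(\mathcal G,c,d)$ consists of a directed graph $\mathcal G=(\mathcal V,\mathcal E)$, possibly with parallel edges, of continuous nondecreasing latencies $c_e\colon\mathbb R_+\to\mathbb R_+$, and of demands $d_t>0$ indexed by a nonempty set $\mathcal T$ of trips. A trip is a pair of distinct vertices, its origin and its destination. The set $\mathcal P_t$ of simple paths from one to the other is assumed nonempty, and $\mathcal P=\bigcup_t\mathcal P_t$. We write $n=|\mathcal V|$ and $m=|\mathcal E|$. The number of distinct origins is $k$, and $h\leq n-1$ is the largest number of edges on a path of $\mathcal P$.

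The set $\mathcal F_d$ of flows consists of the vectors $g\in\mathbb R_+^{\mathcal P}$ with $\sum_{P\in\mathcal P_t}g_P=d_t$ for all $t$. Edge loads, travel times and social cost are
\begin{gather*}
g_e=\sum_{P\ni e}g_P,\qquad c_P(g)=\sum_{e\in P}c_e(g_e),\\
\Psi(g)=\sum_{P\in\mathcal P}g_Pc_P(g).
\end{gather*}

\begin{defn}
For $g\in\mathcal F_d$, let $\varepsilon(g)$ be the maximum of $c_P(g)-c_Q(g)$ over paths $P,Q$ of a common trip with $g_P>0$. The flow $g$ is an \emph{$\epsilon$-BRUE} if $\varepsilon(g)\leq\epsilon$, and a \emph{UE} if $\varepsilon(g)=0$.
\end{defn}

Every network has a UE, and all its UE $f$ share the same vector $c(f)=(c_e(f_e))_{e\in\mathcal E}$ \citep{beckmann1956}. Each trip $t$ thus has an equilibrium travel time $\lambda_t$, and the equilibrium social cost is $\Psi_0=\sum_td_t\lambda_t$.

\subsection{Excess time and inefficiency factors}

The \emph{average} and \emph{largest excess times} of a flow $g$ are
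\[
\psi(g)=\frac{\Psi(g)-\Psi_0}{\|d\|_1},\qquad
\bar\psi(g)=\max_{\substack{t\in\mathcal T,\,P\in\mathcal P_t\\ g_P>0}}\big(c_P(g)-\lambda_t\big).
\]
They satisfy $\psi\leq\bar\psi$.

\begin{defn}
The \emph{inefficiency factor} $\mathcal L$ of a class of networks is the least $L\geq0$ such that, on each fixed network of the class,
\[
\psi(g)\leq L\varepsilon(g)+o(\varepsilon(g))\quad\text{as }\varepsilon(g)\to0.
\]
Its \emph{uniform factor} $\mathcal K$ is the least $K\geq0$ such that $\bar\psi(g)\leq K\varepsilon(g)$ for every flow $g$ of every network of the class.
\end{defn}

We write $\mathcal L_{\mathcal G},\mathcal K_{\mathcal G}$ for the class of all networks on $\mathcal G$, and $\mathcal L_{n,k},\mathcal K_{n,k}$ for the class of networks with at most $n$ vertices and at most $k$ origins. In every class, $\mathcal L\leq\mathcal K$. The main theorem of \citet{massicot2024} states that $\mathcal L_{\mathcal G}$ is finite, and that each network has a finite least constant $\mathcal M_{(\mathcal G,c,d)}\geq0$ with $\psi\leq\mathcal M_{(\mathcal G,c,d)}\,\varepsilon$.

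\section{Uniform bounds on the excess time}
\label{sec:upper}

\subsection{Removing the remainder}

The factor $\mathcal L_{\mathcal G}$ only concerns flows close to a UE. Farther away, drivers may leave the equilibrium routes altogether. Our first result shows that $\mathcal L_{\mathcal G}$ controls these flows as well.

\begin{thm}
\label{thm:global}
For every directed graph $\mathcal G$ with $n$ vertices, every network $(\mathcal G,c,d)$ and every $g\in\mathcal F_d$,
\[
\psi(g)\leq\bar\psi(g)\leq n\mathcal L_{\mathcal G}^2\,\varepsilon(g).
\]
Consequently,
\[
\mathcal L_{\mathcal G}\leq\sup_{c,d}\mathcal M_{(\mathcal G,c,d)}\leq\mathcal K_{\mathcal G}\leq n\mathcal L_{\mathcal G}^2.
\]
\end{thm}

The proof has two steps, each of which costs one factor $\mathcal L_{\mathcal G}$. The edge costs under which the routes of $g$ are $\epsilon$-shortest form a polyhedron. We show that each of its vertices describes a first-order perturbation of the UE of some other network on $\mathcal G$. It follows that $g$ becomes an exact UE once each edge receives a discount of at most $\mathcal L_{\mathcal G}\epsilon$. We then introduce these discounts gradually and bound the speed at which equilibrium travel times move.

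\subsection{An explicit constant}

The next bound can be read off the size of the network. Its proof does not use Theorem~\ref{thm:global} or the finiteness of $\mathcal L_{\mathcal G}$.

\begin{thm}
\label{thm:explicit}
For every network and every $g\in\mathcal F_d$,
\[
\bar\psi(g)\leq\min\big\{kn^22^{k(n-1)},\ 1+hm(2h)^{m/2}\big\}\,\varepsilon(g).
\]
\end{thm}

The difference between $g$ and a UE yields a positive linear dependence among short integer vectors, each of which carries an inequality valid up to $\epsilon$. None of these inequalities can then have a large slack. This is an error bound in the spirit of \citet{hoffman1952}, and the use of determinants to bound equilibrium latencies goes back to \citet{lin2011}.

\subsection{Networks with one origin}

With a single origin, both factors can be computed exactly.

\begin{thm}
\label{thm:one}
For $n\geq2$, $\mathcal L_{n,1}=\mathcal K_{n,1}=n-1$. For $n\geq4$, the class of single-trip networks with at most $n$ vertices has $\mathcal L=\mathcal K=n-2$.
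\end{thm}

The upper bounds adapt the alternating paths of \citet{lin2011}, \citet{nikolova2015} and \citet{kleer2017}. The lower bounds rely on the following graph and on a variant of it.

\begin{exmp}
\label{ex:fan}
Let $p=n-2\geq2$. Take a directed path $v_1\to\dots\to v_p$, two further vertices $o$ and $b$, and all edges $(o,v_i)$ and $(v_i,b)$. Define $\delta\in\mathbb R^{\mathcal E}$ to be $p-i$ on $(o,v_i)$, $i-1$ on $(v_i,b)$, and $0$ elsewhere. The route from $o$ to $b$ that enters at $v_i$ and leaves at $v_j$ has $\delta$-length $p-1+j-i$. Let $f^0$ and $g^0$ spread one unit of flow evenly over the two-edge routes and the three-edge routes, respectively. Wherever $\delta_e>0$, we have $g^0_e=\frac1{p-1}>\frac1p=f^0_e$.
\end{exmp}

This example also closes the gap left by \citet{kleer2017}. For a multiplicative tolerance $1+\epsilon$, they bound $\Psi(g)/\Psi_0$ by $(1+\epsilon)/(1-q\epsilon)$ when $q\epsilon<1$, where $q$ is the number of backward edges of an alternating path. Their examples reach $q=\lfloor n/2\rfloor-1$, while the proof of Theorem~\ref{thm:one} shows that one can always take $q\leq n-3$. For $\epsilon<1/(n-3)$, put $\theta=\epsilon/(1-(n-3)\epsilon)$. Choose latencies such that $c(f^0)$ is $1$ on the edges leaving $o$ and $0$ elsewhere, and $c(g^0)=c(f^0)+\theta\delta$. Then $f^0$ is a UE of cost $1$. The routes of $g^0$ are exactly $1+\epsilon$ times as long as the shortest ones, and $\Psi(g^0)=(1+\epsilon)/(1-(n-3)\epsilon)$.

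\subsection{Consequence for public signals}

Suppose the latencies depend on a random state with finitely many values and prior $\nu$. Drivers who share a belief $\mu$ face the expected latencies $c^\mu$. Let $\Psi^\mu_\epsilon$ be the supremum of the social costs of the $\epsilon$-BRUE of $(\mathcal G,c^\mu,d)$. A public signal amounts to a finitely supported distribution $\tau$ of beliefs with mean $\nu$ \citep{kamenica2011}. \citet{massicot2024} propose to design it as if $\epsilon$ were $0$, with an error estimate that is asymptotic for each fixed $\tau$. Because $\mathcal K_{\mathcal G}$ does not depend on the belief, we can compare that design with all others, at every $\epsilon$.

\begin{cor}
\label{cor:signals}
If the signal $\tau_0$ minimizes $\mathbb E_\tau[\Psi_0^\mu]$, then for all $\epsilon\geq0$,
\[
\mathbb E_{\tau_0}[\Psi^\mu_\epsilon]\leq\inf_\tau\mathbb E_\tau[\Psi^\mu_\epsilon]+K\|d\|_1\epsilon,
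\]
where $K=\min\{\mathcal K_{\mathcal G},\mathcal K_{n,k}\}$. With one origin, $K\leq n-1$.
\end{cor}

\section{Growth of the inefficiency factor}
\label{sec:lower}

\subsection{A matching lower bound}

The exponent $kn$ in Theorem~\ref{thm:explicit} is of the right order, even for the average driver, for vanishing $\epsilon$ and for very simple latencies. Call a network \emph{$k$-regular} if $\|d\|_1=1$, it has at most $k$ origins, and $c_e(\xi)=a_e\xi+b_e$ with $b_e\geq0$, where all $a_e=1$ if $k\geq3$ and all $a_e\in\{0,1\}$ if $k=2$.

\begin{thm}
\label{thm:lower}
There is an absolute constant $\gamma>0$ with the following property. For all $n\geq88$ and $2\leq k\leq n$, there is an acyclic graph with at most $n$ vertices, no parallel edges and no path of more than two edges, on which:
\begin{enumerate}
\item some $k$-regular network has flows $g$ with $\varepsilon(g)>0$ arbitrarily small and
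\[
\psi(g)\geq\gamma2^{\gamma kn}\varepsilon(g);
\]
\item for each $\epsilon\in(0,1/4]$, some $k$-regular network, which depends on $\epsilon$, has an $\epsilon$-BRUE $g$ with
\[
\psi(g)\geq\gamma\min\Big\{2^{\gamma kn}\epsilon,\ \frac{\sqrt\epsilon}{\log_2(1/\epsilon)}\Big\}.
\]
\end{enumerate}
\end{thm}

Together with Theorem~\ref{thm:explicit}, part (1) gives the order of both factors.

\begin{cor}
For large $n$, uniformly in $2\leq k\leq n$, both $\mathcal L_{n,k}$ and $\mathcal K_{n,k}$ are $2^{\Theta(kn)}$. In particular, the supremum of $\mathcal L_{\mathcal G}$ over graphs with $n$ vertices is $2^{\Theta(n^2)}$.
\end{cor}

The construction is built from trips with two tied routes. Keeping these routes tied forces certain differences of edge costs to obey the recurrence $\rho_j+\rho_{j-1}+\rho_{j-5}=0$, which amplifies a small initial error exponentially. Three origins carry the recurrence for $\Omega(n)$ steps. They then hand it over to three other origins, which reuse the same vertices with new edges. The matrix of the ties thus has an exponentially small singular value, and the corresponding singular vector tells the drivers how to deviate.

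The architecture of this graph appears in the work of \citet{lin2027} on integer weights: three layers, origins in groups of three, transfers between groups, and quadratic weights that allow vertices to be shared. Compressing a long amplifying chain by identifying vertices is also the idea of \citet{newman2019} for torsion in homology. What we add is the step-by-step control of the singular values, their conversion into excess time, and the variant with two origins.

\subsection{Two origins with comparable slopes}

For $k=2$, Theorem~\ref{thm:lower} mixes constant and increasing latencies. A large disparity of slopes is in fact necessary.

\begin{prop}
\label{prop:two}
Suppose a network has at most two origins, and all difference quotients of its latencies lie in $[a,\kappa a]$ for some $a>0$. Then for all $g\in\mathcal F_d$,
\[
\bar\psi(g)\leq\big(1+n\sqrt{\kappa hm}\big)\,\varepsilon(g).
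\]
\end{prop}

Exponential growth thus starts at two origins for general latencies, and at three origins for a common positive slope.

\subsection{The linear regime may start late}

When slopes are bounded, a standard argument gives an estimate with no exponential constant; see \citet[Lemma~2.2]{cheng2026} for the multiplicative form of the underlying inequality.

\begin{prop}
\label{prop:sqrt}
If all latencies are $1$-Lipschitz and $\|d\|_1=1$, then every $\epsilon$-BRUE $g$ satisfies $\bar\psi(g)\leq\epsilon+\sqrt{h\epsilon}$.
\end{prop}

On the graphs of Theorem~\ref{thm:lower}, $h\leq2$. Part (2) of that theorem shows that this estimate is tight there, up to a factor $O(\log(1/\epsilon))$, whenever $2^{-2\gamma kn}\leq\epsilon\leq1/4$. For these latencies and demands, a worst-case bound linear in $\epsilon$ can therefore gain more than a logarithmic factor over the square-root bound only when $\epsilon$ is exponentially small in $kn$.

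\section{Conclusion}

We have shown that the graph alone bounds the excess time of every driver by a multiple of $\epsilon$, for all $\epsilon$, and that this multiple is polynomially related to $n$ and the inefficiency factor. In the worst case it is $n-1$ for one origin and $2^{\Theta(kn)}$ for $k\geq2$ origins. The UE is thus a dependable substitute for the $\epsilon$-BRUE when traffic has a common origin, but it can be a poor one with three origins, even if all roads have the same slope.

Three questions remain open. We do not know whether the square in Theorem~\ref{thm:global} is needed, or even whether $\mathcal K_{\mathcal G}$ can differ from $\mathcal L_{\mathcal G}$. Our constants in the exponent $\Theta(kn)$ do not match. Finally, for graphs with $O(n)$ edges and any number of origins, our bounds leave the range between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

\appendix
\section{Proofs}

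For $w\in\mathbb R^{\mathcal E}$ and a path $P$, write $w(P)=\sum_{e\in P}w_e$, and let $\one_P\in\mathbb R^{\mathcal E}$ be the incidence vector of $P$. Put $\lambda_t(w)=\min_{P\in\mathcal P_t}w(P)$. For a set $\mathcal S$ of paths, $V(\mathcal S)$ is the span of the vectors $\one_P-\one_Q$, where $P,Q\in\mathcal S$ belong to a common trip.

In the proofs of the upper bounds, $f$ is a UE, $g$ is the given flow, and
\begin{gather*}
\epsilon=\varepsilon(g),\qquad x=c(f),\qquad y=c(g),\\
\delta=y-x,\qquad z_e=g_e-f_e.
\end{gather*}
Since latencies are nondecreasing,
\begin{equation}
\label{eq:sign}
\delta_e\neq0\implies\delta_ez_e>0.
\end{equation}
Comparing a path used by $g$ with an $x$-shortest path of its trip gives
\begin{equation}
\label{eq:reduce}
\bar\psi(g)\leq\epsilon+\max_{Q\in\mathcal P}\delta(Q).
\end{equation}

The first lemma turns a pair of vectors into a network near its UE. A similar change of latencies is used in the proof of \citet{massicot2024}.

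\begin{lem}
\label{lem:local}
Fix $\mathcal G$ and a set $\mathcal T$ of trips, and let $\mathcal L$ be the inefficiency factor of the networks on $\mathcal G$ whose trips lie in $\mathcal T$. Let $w\in\mathbb R_+^{\mathcal E}$, let $\mathcal S$ be the set of $w$-shortest paths of these trips, and let $\mathcal S'\subset\mathcal S$. Suppose that $\delta\in\mathbb R^{\mathcal E}$, $z\in V(\mathcal S')$ and $\eta\geq0$ satisfy \eqref{eq:sign} and:
\begin{enumerate}
\item $\delta_e\geq0$ whenever $w_e=0$;
\item $\delta(P)-\delta(Q)\leq\eta$ for all $P\in\mathcal S'$ and $Q\in\mathcal S$ of a common trip.
\end{enumerate}
Then $\delta(P)\leq\mathcal L\eta$ for all $P\in\mathcal S'$.
\end{lem}

\begin{pf}
The factor $\mathcal L$ is finite by Theorem~\ref{thm:explicit}, whose proof does not use this lemma. Let $f$ be any path flow of total mass $1$ with support exactly $\mathcal S'$, and let $d$ be the demand it routes. Define
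\[
c_e(\xi)=\Big(w_e+\frac{\delta_e}{z_e}(\xi-f_e)\Big)^+,
\]
where the slope is read as $0$ if $\delta_e=0$. These latencies are nondecreasing by \eqref{eq:sign}. As $c(f)=w$, the flow $f$ is a UE.

Write $z=\sum_{P\in\mathcal S'}\zeta_P\one_P$, where $\zeta$ sums to zero on each trip. For small $\theta>0$, $g^\theta=f+\theta\zeta$ is a flow with support $\mathcal S'$, and $c(g^\theta)=w+\theta\delta$ by (1). Paths outside $\mathcal S$ remain longer than those in $\mathcal S$, so $\varepsilon(g^\theta)\leq\theta\eta$ by (2). Moreover,
\[
\psi(g^\theta)=\theta\sum_Pg^\theta_P\,\delta(P).
\]
Dividing by $\theta$ and letting $\theta\to0$ gives $\sum_Pf_P\delta(P)\leq\mathcal L\eta$. It remains to let $f$ concentrate on one path.
\end{pf}

\begin{pf}\emph{(of Theorem~\ref{thm:global})}
Write $\mathcal L=\mathcal L_{\mathcal G}$. If $\epsilon=0$, then $\bar\psi(g)=0$. Otherwise some trip has two paths $P\neq Q$. Pick $e\in P\setminus Q$ and apply Lemma~\ref{lem:local} with $w=0$, $\mathcal S'=\{P,Q\}$, $\eta=1$ and the pair $(\one_e,\one_P-\one_Q)$. This gives $\mathcal L\geq1$.

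\emph{Step 1: $g$ is a UE after small discounts.} The vector $y$ lies in the pointed polyhedron $\Pi$ of all $w\in\mathbb R_+^{\mathcal E}$ such that
\[
w(P)-w(Q)\leq\epsilon
\]
whenever $P\in\supp g$ and $Q$ belong to a common trip. Hence $y=y'+r$, where $r$ is a convex combination of vertices of $\Pi$ and $y'$ is in its recession cone. The latter means that $y'\geq0$ and that every path in $\supp g$ is $y'$-shortest.

Let $r^*$ be a vertex of $\Pi$, and let $\mathcal S'$ be the set of paths $P\in\mathcal P_t$, $t\in\mathcal T$, with $r^*(P)\leq\lambda_t(r^*)+\epsilon$. It contains $\supp g$. It also contains both paths of every active constraint $r^*(P)-r^*(Q)=\epsilon$, because then $r^*(Q)\leq r^*(P)$.

The normals of these active constraints, together with the unit vectors of the edges outside $\supp r^*$, span $\mathbb R^{\mathcal E}$. Therefore some $z^*\in V(\mathcal S')$ equals $1$ on all of $\supp r^*$. Lemma~\ref{lem:local}, with $w=0$, $\eta=\epsilon$ and the pair $(r^*,z^*)$, gives $r^*(P)\leq\mathcal L\epsilon$ for all $P\in\mathcal S'$. Each edge of $\supp r^*$ lies on a path of $\mathcal S'$, since $z^*$ is nonzero there. Averaging over vertices, we obtain
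\begin{equation}
\label{eq:discount}
\begin{aligned}
0\leq r_e&\leq\mathcal L\epsilon&&\text{for all }e\in\mathcal E,\\
r(P)&\leq\mathcal L\epsilon&&\text{for all }P\in\supp g.
\end{aligned}
\end{equation}

\emph{Step 2: the effect of the discounts.} Let $\tilde c_e$ be the affine function with $\tilde c_e(f_e)=x_e$ and $\tilde c_e(g_e)=y_e$, taken constant if $f_e=g_e$. Its slope $a_e$ is nonnegative. For $\theta\in[0,1]$, let $w^\theta$ be the unique vector of UE edge costs for the demand $d$ and the latencies $(\tilde c_e-\theta r_e)^+$. The flow $f$ is a UE for $\theta=0$, and $g$ is one for $\theta=1$. Thus $w^0=x$ and $w^1=y'$.

The map $\theta\mapsto w^\theta$ is continuous and piecewise affine. Statements of this kind are standard \citep{klimm2022}, and we include the argument. Fix a set of paths, which are required to be shortest and to carry all the flow $F$. Fix also a weak sign for each quantity $\tilde c_e(F_e)-\theta r_e$. The pairs $(\theta,F)$ that meet these requirements form a polytope, on which the edge costs are affine. These finitely many polytopes make up the set of all equilibrium pairs, so their projections cover $[0,1]$. Hence $[0,1]$ splits into finitely many closed intervals, on each of which there is an affine family $F^\theta$ of UE with affine costs $w^\theta$. Uniqueness of $w^\theta$ gives continuity at the endpoints.

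For all but finitely many $\theta$, we are inside one of these intervals and the set $\mathcal S$ of $w^\theta$-shortest paths is locally constant. Fix such a $\theta$ and denote derivatives by dots. The vector $z'=(\dot F_e)_e$ lies in $V(\mathcal S)$, and
\[
\dot w(P)=\frac{\mathrm d}{\mathrm d\theta}\lambda_t(w^\theta)\quad\text{for all }P\in\mathcal S\cap\mathcal P_t.
\]
If $w^\theta_e>0$, then $\dot w_e=a_ez'_e-r_e$, and we set $r'_e=r_e$. If $w^\theta_e=0$, then $\dot w_e=0$ by nonnegativity, and we set $r'_e=0$. The vector $\delta'=\dot w+r'$ equals $a_ez'_e$ in the first case and $0$ in the second. So the pair $(\delta',z')$ satisfies \eqref{eq:sign} and condition (1) of Lemma~\ref{lem:local} at $w^\theta$. For $P,Q\in\mathcal S$ of a common trip, \eqref{eq:discount} gives
\[
\delta'(P)-\delta'(Q)=r'(P)-r'(Q)\leq h\mathcal L\epsilon.
\]
The lemma, with $\mathcal S'=\mathcal S$, now yields $\dot w(P)\leq\delta'(P)\leq h\mathcal L^2\epsilon$ for all $P\in\mathcal S$.

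Integrating over $\theta$ gives $\lambda_t(y')\leq\lambda_t+h\mathcal L^2\epsilon$. For $P\in\mathcal P_t\cap\supp g$, we conclude that
\[
c_P(g)=\lambda_t(y')+r(P)\leq\lambda_t+(h\mathcal L^2+\mathcal L)\epsilon.
\]
Since $\mathcal L\geq1$ and $h\leq n-1$, this proves $\bar\psi(g)\leq n\mathcal L^2\epsilon$. The other inequalities follow from the definitions.
\end{pf}

The remaining upper bounds use potentials. For an origin $o$, let $f^o,g^o\in\mathbb R_+^{\mathcal E}$ be the edge loads due to the trips leaving $o$. Then $z^o=g^o-f^o$ is a signed circulation, and $\sum_oz^o=z$. Let $\pi^o_x$ and $\pi^o_y$ be the distances from $o$ under $x$ and $y$. Put $\phi^o=\pi^o_y-\pi^o_x$ on the vertices reachable from $o$, and $\phi^o=0$ elsewhere. For $e=(u,v)$, write $\nabla_e\phi=\phi(v)-\phi(u)$. We claim that
\begin{align}
g^o_e>0&\implies\nabla_e\phi^o\geq\delta_e-\epsilon,\label{eq:A}\\
f^o_e>0&\implies\nabla_e\phi^o\leq\delta_e.\label{eq:B}
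\end{align}
Indeed, the slacks $y_e-\nabla_e\pi^o_y$ and $x_e-\nabla_e\pi^o_x$ are nonnegative, and their difference is $\delta_e-\nabla_e\phi^o$. The first slacks sum to at most $\epsilon$ along a path from $o$ used by $g$. The second ones vanish along a path from $o$ used by $f$.

\begin{lem}
\label{lem:dep}
Let $\alpha_1,\dots,\alpha_p\in\mathbb Z^D$ have Euclidean norm at most $R$, where $R\geq1$. Suppose a combination of them with all coefficients positive vanishes. If $\phi\in\mathbb R^D$ and $\epsilon\geq0$ satisfy $\langle\alpha_i,\phi\rangle\geq-\epsilon$ for all $i$, then $\langle\alpha_i,\phi\rangle\leq DR^D\epsilon$ for all $i$.
\end{lem}

\begin{pf}
The vector $-\alpha_i$ lies in the cone generated by the others. By Carath\'eodory's theorem, $-\alpha_i=\sum_{j\in I}\beta_j\alpha_j$ with $\beta_j\geq0$ and $(\alpha_j)_{j\in I}$ linearly independent, so $|I|\leq D$. Apply Cramer's rule to a nonsingular square subsystem. The denominator is a nonzero integer, and Hadamard's inequality bounds the numerators by $R^D$. Thus $\beta_j\leq R^D$, and $\langle\alpha_i,\phi\rangle\leq\epsilon\sum_j\beta_j\leq DR^D\epsilon$.
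\end{pf}

\begin{pf}\emph{(of Theorem~\ref{thm:explicit})}
Let $D=k(n-1)$. Since $\phi^o(o)=0$, the potentials form a vector $\phi\in\mathbb R^D$. Let $\alpha_{o,e}\in\mathbb Z^D$ represent the linear form $\phi\mapsto\nabla_e\phi^o$. It has at most two nonzero entries, which are $\pm1$ and lie in the block of $o$. As each $z^o$ is a circulation,
\[
\sum_{o,e}z^o_e\,\alpha_{o,e}=0.
\]
On each edge $e$, cancel coefficients $z^o_e$ of opposite signs against each other until those that remain have the sign of $z_e$. This rewrites the sum as a vanishing positive combination of vectors of two kinds:
\begin{itemize}
\item $\alpha_{o,e}-\alpha_{o',e}$ with $z^o_e>0>z^{o'}_e$;
\item $\sgn(z_e)\,\alpha_{o,e}$ with $z^o_ez_e>0$, at least one of which occurs for each $e$ with $z_e\neq0$.
\end{itemize}
All of them have norm at most $2$. By \eqref{eq:sign}, \eqref{eq:A} and \eqref{eq:B}, the inner product with $\phi$ is at least $-\epsilon$ for the first kind, and at least $|\delta_e|-\epsilon$ for the second. Lemma~\ref{lem:dep} gives $|\delta_e|\leq(1+D2^D)\epsilon$ when $z_e\neq0$, and otherwise $\delta_e=0$. By \eqref{eq:reduce},
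\[
\bar\psi(g)\leq\big(n+k(n-1)^22^D\big)\epsilon\leq kn^22^D\epsilon.
\]

For the second bound, start from the identity
\[
\sum_t\sum_{P,Q\in\mathcal P_t}\frac{g_Pf_Q}{d_t}(\one_Q-\one_P)+\sum_e|z_e|\sgn(z_e)\one_e=0.
\]
If $g_Pf_Q>0$, then $\langle\one_Q-\one_P,\delta\rangle\geq-\epsilon$. Also, $\langle\sgn(z_e)\one_e,\delta\rangle=|\delta_e|$. Lemma~\ref{lem:dep} with $D=m$ and $R=\sqrt{2h}$ gives $|\delta_e|\leq m(2h)^{m/2}\epsilon$, and \eqref{eq:reduce} concludes.
\end{pf}

\begin{pf}\emph{(of Theorem~\ref{thm:one})}
\emph{Upper bounds.} Let $o$ be the origin. Allow an edge to be traversed forward if $f_e>0$ and $z_e\leq0$, and backward if $z_e>0$. Let $U$ be the set of vertices reachable from $o$ in this way. Edges entering $U$ have $z_e\leq0$. Edges leaving $U$ have $z_e\geq0$, and $z_e>0$ if $f_e>0$. Since $z$ is a circulation, no edge with $f_e>0$ leaves $U$. Hence $U$ contains every destination $b$.

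Follow a simple path of allowed steps from $o$ to $b$. By \eqref{eq:sign} and \eqref{eq:B}, $\phi^o$ does not increase on a forward step. By \eqref{eq:sign} and \eqref{eq:A}, it increases by at most $\epsilon$ on a backward step. No flow enters $o$, so the first step is forward and $\phi^o(b)\leq(n-2)\epsilon$. With a single trip, no flow leaves $b$, so the last step is forward too. For $n\geq4$ there are then at most $n-3$ backward steps. In both cases, the excess time of a driver bound for $b$ is at most $\phi^o(b)+\epsilon$.

\emph{Lower bound for one trip.} In Example~\ref{ex:fan}, apply Lemma~\ref{lem:local} with $w=0$, $\eta=1$, $z_e=g^0_e-f^0_e$, and $\mathcal S'$ the set of routes with two or three edges. A three-edge route has $\delta$-length $p$, so $\mathcal L\geq p=n-2$.

\emph{Lower bound for one origin.} Let $p=n-1$. Take a directed path $v_1\to\dots\to v_p$ on which $\delta=0$, edges $Q_i=(o,v_i)$ with $\delta=p-i$, and a second edge $P_1$ from $o$ to $v_1$ with $\delta=p$. For $i\geq2$, let $P_i$ be $Q_{i-1}$ followed by $(v_{i-1},v_i)$. The trips are the pairs $(o,v_i)$. The path $Q_i$ is $\delta$-shortest, and $\delta(P_i)=\delta(Q_i)+1$. The vector $z=\sum_ii(\one_{P_i}-\one_{Q_i})$ equals $1$ wherever $\delta>0$. Lemma~\ref{lem:local}, with $w=0$, $\eta=1$ and $\mathcal S'=\{P_i,Q_i:1\leq i\leq p\}$, gives $\mathcal L\geq\delta(P_1)=n-1$.
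\end{pf}

\begin{pf}\emph{(of Corollary~\ref{cor:signals})}
For every belief $\mu$, we have $\Psi_0^\mu\leq\Psi^\mu_\epsilon\leq\Psi_0^\mu+K\|d\|_1\epsilon$. Hence, for every signal $\tau$,
\[
\mathbb E_{\tau_0}[\Psi^\mu_\epsilon]-K\|d\|_1\epsilon\leq\mathbb E_{\tau_0}[\Psi^\mu_0]\leq\mathbb E_\tau[\Psi^\mu_0]\leq\mathbb E_\tau[\Psi^\mu_\epsilon].
\]
\end{pf}

\begin{pf}\emph{(of Theorem~\ref{thm:lower})}
Put $\ell=\lfloor n/8\rfloor$. Let $q=\min\{\lfloor k/3\rfloor,\lfloor\ell/11\rfloor\}$ if $k\geq3$, and $q=1$ if $k=2$. Then $\ell\geq11q\geq11$, $\ell\geq n/16$ and $q\geq k/176$. Set
\[
J=q\ell+4,\qquad N=3\ell,\qquad N'=N+11.
\]
Throughout, $\equiv$ denotes congruence modulo $3$.

\emph{Step 1: the graph.} For $2\leq j\leq J$, let
\[
A_j=\begin{cases}\{j,j-1,j-2\}&\text{if }j\leq4,\\ \{j,j-1,j-5\}&\text{if }j\geq5.\end{cases}
\]
Each $A_j$ contains one index of each residue modulo $3$. We call $j$ a \emph{stage}. For $0\leq r<q$, \emph{window} $r$ is the integer interval $I_r=[r\ell,(r+1)\ell+4]$. It owns the stages $r\ell+5,\dots,(r+1)\ell+4$, and window $0$ also owns the stages $2,3,4$. If window $r$ owns stage $j$, then $A_j\subset I_r$.

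The graph has origins $s_{r,a}$ for $0\leq r<q$ and $a\in\mathbb Z/3\mathbb Z$, middle vertices $u_i$ with $i$ read modulo $N$, and destinations $v_j$ with $j$ read modulo $N'$. Its edges and trips are as follows.
\begin{itemize}
\item There is an \emph{access edge} $(s_{r,a},u_i)$ for each $i\in I_r$ with $i\not\equiv a$.
\item Each stage $j$ has three \emph{stage edges} $(u_i,v_j)$, $i\in A_j$. If window $r$ owns it, it has the three trips $(s_{r,a},v_j)$. The \emph{designated paths} of the trip $t=(s_{r,a},v_j)$ are $P_t$ and $Q_t$, which pass through the indices $i\in A_j$ with $i\equiv a-1$ and $i\equiv a+1$, respectively.
\item For $1\leq r<q$ and each $a$, list in increasing order the indices $i\not\equiv a$ of the five-element set $I_{r-1}\cap I_r$. For each consecutive pair $i<i'$ of this list, add a new \emph{relay} vertex $v$, the edges $(u_i,v)$ and $(u_{i'},v)$, and the trips $(s_{r-1,a},v)$ and $(s_{r,a},v)$. Each of these trips $t$ has exactly two paths, which are its designated paths $P_t$ and $Q_t$.
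\end{itemize}
There are seven relays for each $r\geq1$. The number of vertices is thus $3q+N+N'+7(q-1)\leq8\ell\leq n$.

If $k\geq3$, all edges are called \emph{congestible}. If $k=2$, we delete $s_{0,2}$ with its edges and trips. We then call the stage edges $(u_i,v_j)$ with $i\not\equiv2$ \emph{rigid}, and all other edges congestible.

\emph{Step 2: making the designated paths shortest.} Suppose that $i,j$ lie in a common window, that $i'\in A_{j'}$, and that $i'=i+\beta N$ and $j'=j+\beta'N'$ for integers $\beta,\beta'$. Then
\begin{equation}
\label{eq:wind}
(j'-i')-(j-i)=(\beta'-\beta)N+11\beta'.
\end{equation}
The left side is at most $\ell+9$ in absolute value, and $|\beta'|\leq J/N'\leq q$. Since $\ell+9+11q<N$, we get $\beta=\beta'$. If moreover $i\in A_j$, the left side is at most $5$ in absolute value, which forces $\beta=0$. So no two stage edges are parallel. No two access edges are parallel either, as $|I_r|\leq N$.

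Define weights $x$, for now of arbitrary sign, by
\begin{align*}
x_{(s_{r,a},u_i)}&=-N'i^2&&(i\in I_r),\\
x_{(u_i,v_j)}&=N'i^2-Nj^2&&(i\in A_j),\\
x_{(u_i,v)}&=N'i^2&&(v\text{ a relay with index }i).
\end{align*}
Both paths of a relay trip have length $0$. Both designated paths of a stage trip $(s_{r,a},v_j)$ have length $-Nj^2$. Any path of this stage trip consists of an access edge with index $i\in I_r$ and a stage edge with indices $i'=i+\beta N$ and $j'=j+\beta N'$. By \eqref{eq:wind}, its length exceeds $-Nj^2$ by
\begin{align*}
&N'(i'^2-i^2)-N(j'^2-j^2)\\
&\qquad=NN'\beta\,(i'+i-j'-j)\\
&\qquad=NN'\beta\,\big(11\beta-2(j'-i')\big).
\end{align*}
If $\beta=0$, the path is designated. Otherwise this quantity is at least $NN'$, because $0\leq j'-i'\leq5$.

\emph{Step 3: the matrix of ties.} Order the trips by stage. Within stage $j$, put the trip with $a\equiv j$ first, if it is present. Insert the relay trips between windows $r-1$ and $r$ just after stage $r\ell+4$, in the order of their lists, with the trip from $s_{r-1,a}$ first at each relay. The total number $\bar p$ of trips is at least $q\ell$.

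Let $B_p$ be the matrix whose rows are $\one_{P_t}-\one_{Q_t}$ for the first $p$ trips, with columns restricted to the congestible edges. Each row has norm at most $2$. Each row also has an entry $\pm1$ in a column where all earlier rows vanish, namely:
\begin{itemize}
\item a congestible edge of stage $j$, for the trip of that stage with $a\equiv j$;
\item the access edge to $u_j$, for the other trips of stage $j$;
\item an edge into the relay, for the first trip of a relay;
\item the access edge to $u_{i'}$, for the second trip of a relay.
\end{itemize}
Thus $B_p$ has full row rank. Let $\sigma_p^2$ be the least eigenvalue of $B_pB_p^\top$, with $\sigma_p>0$. Then $\sigma_1\geq1$ and $\sigma_p\leq2$. Moreover, $1/\sigma_p$ is the largest norm of a minimum-norm solution of $B_pw=b$ over unit vectors $b$.

To solve such a system with $p+1$ rows, first solve its first $p$ rows by some $w$ of norm at most $1/\sigma_p$. Then correct the last row through its new column, which changes $w$ by at most $1+2\|w\|_2$. This gives $1/\sigma_{p+1}\leq1+3/\sigma_p\leq5/\sigma_p$, that is,
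\begin{equation}
\label{eq:slow}
\sigma_p\leq5\sigma_{p+1}.
\end{equation}

\emph{Step 4: the singular values decay.} We prove that
\begin{equation}
\label{eq:fast}
\sigma_p\leq8\cdot2^{-p/25}\qquad(1\leq p\leq\bar p).
\end{equation}
This is clear for $p<25$. For $p\geq25$, let $j$ be the last stage whose trips are all among the first $p$, and let window $r$ own it. There are at most $3j+14j/\ell\leq5j$ trips up to the end of stage $\min\{j+1,J\}$. Hence $j\geq p/5\geq5$.

Let $w$ be a vector on the congestible edges. If $k=2$, extend it by zero to the rigid and deleted edges; the rows of the deleted trips then vanish on $w$. For $i\in I_{r'}$, put
\[
Y_{r',i}(w)=w_{(s_{r',i+1},u_i)}-w_{(s_{r',i-1},u_i)}.
\]
Sum the rows of the three trips of a stage $j'$ owned by window $r'$. The stage edges cancel, which leaves
\begin{equation}
\label{eq:stage}
\sum_t\big(w(P_t)-w(Q_t)\big)=\sum_{i\in A_{j'}}Y_{r',i}(w).
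\end{equation}

Call a sequence \emph{balanced} if its $i$th term depends only on $i$ modulo $3$ and its three values sum to zero. We claim that if $B_pw=0$, then $Y_{r',\cdot}(w)$ is balanced on $I_{r'}\cap[0,j]$ for each $r'\leq r$. By \eqref{eq:stage}, stages $2,3,4$ make $Y_{0,\cdot}$ balanced on $[0,4]$, and each further stage of a window extends balance by one index. It remains to pass from window $r'-1$ to window $r'$. The relay rows show that
\[
w_{(s_{r',a},u_i)}-w_{(s_{r'-1,a},u_i)}
\]
takes a single value $C_a$ over the indices $i\not\equiv a$ of $I_{r'-1}\cap I_{r'}$. On this five-element set, $Y_{r',i}-Y_{r'-1,i}=C_{i+1}-C_{i-1}$, which is balanced. The claim follows. In particular,
\begin{equation}
\label{eq:kernel}
B_pw=0\implies Y_{r,j}(w)=Y_{r,j-3}(w).
\end{equation}

Now let $\rho_0=\dots=\rho_3=0$, $\rho_4=1$, and $\rho_i=-\rho_{i-1}-\rho_{i-5}$ for $i\geq5$. By induction, $(-1)^i\rho_i\geq0$ and $|\rho_i|=|\rho_{i-1}|+|\rho_{i-5}|\geq2|\rho_{i-5}|$. Therefore
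\[
|\rho_j-\rho_{j-3}|\geq|\rho_j|\geq2^{(j-8)/5}.
\]
We build a vector $w^*$ with $Y_{r',i}(w^*)=\rho_i$ for all $r'$ and $i\in I_{r'}$. For each $i$, choose a residue $a\in\{i-1,i+1\}$ with $a\not\equiv2$. In every window containing $i$, give the edge $(s_{r',a},u_i)$ the value $\pm\rho_i$ with the required sign, and give the other access edge of $i$ the value $0$. On each edge into a relay, take the opposite of the value on the access edges that precede it in the relay's trips. All relay rows then vanish.

At each stage, give the value $0$ to the two stage edges with $i\not\equiv2$, so that the row $a=2$ vanishes. Choose the value of the third stage edge so that the row $a=0$ vanishes. By \eqref{eq:stage}, the row $a=1$ evaluates to $1$ at stage $4$, and to $0$ at every other stage. Thus $w^*$ is supported on congestible edges and $\|B_pw^*\|_2=1$.

Take $w$ with $B_pw=B_pw^*$ and $\|w\|_2\leq1/\sigma_p$. Applying \eqref{eq:kernel} to $w-w^*$ gives
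\[
2^{(j-8)/5}\leq|Y_{r,j}(w)-Y_{r,j-3}(w)|\leq2\|w\|_2\leq2/\sigma_p.
\]
Since $j\geq p/5$, this proves \eqref{eq:fast}.

\emph{Step 5: from singular values to excess time.} Fix $p$ and write $\sigma=\sigma_p$. We construct a $k$-regular network that has, for each $0<\epsilon\leq\sigma^2/(4p)$, a flow $g$ with
\begin{equation}
\label{eq:real}
0<\varepsilon(g)\leq\epsilon,\qquad\psi(g)\geq\frac{\epsilon}{12\sigma\sqrt p}.
\end{equation}
Let $\alpha$ be a unit vector with $B_pB_p^\top\alpha=\sigma^2\alpha$. Let $z=B_p^\top\alpha$, extended by zero to the rigid edges. It has norm $\sigma$ and is supported on the at most $4p$ edges of the first $2p$ designated paths. So one of these edges has $|z_e|\geq\sigma/(2\sqrt p)$. It follows that $|z(R)|\geq\sigma/(4\sqrt p)$ for some path $R$ that is either one of these designated paths or its first edge.

Let $f^0$ put mass $1/(2p)$ on each of the $2p$ paths. Let $f^1$ be the average of $f^0$ and the unit flow on $R$. Writing $\langle f,z\rangle=\sum_ef_ez_e$, we have $2\langle f^1,z\rangle-\langle f^0,z\rangle=z(R)$. After replacing $\alpha$ by $-\alpha$ if necessary, some $f\in\{f^0,f^1\}$ therefore satisfies
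\[
\langle f,z\rangle\geq\frac{\sigma}{12\sqrt p}.
\]
Let $d$ be the demand routed by $f$. Give slope $1$ to the congestible edges and slope $0$ to the rigid ones. Choose the intercepts so that $c_e(f_e)=x_e+C$, where the constant $C$ is large enough to make them all nonnegative. This network is $k$-regular. All paths of a trip have the same number of edges, and a trip ending at a middle vertex has only one path. Hence $f$ is a UE by Step 2.

Put $\theta=\epsilon/\sigma^2\leq1/(4p)$. Obtain $g$ from $f$ by moving the signed amount $\theta\alpha_t$ from $Q_t$ to $P_t$, for each of the first $p$ trips. This is a flow, because $f$ puts at least $1/(4p)$ on each of these paths. We have $c(g)-c(f)=\theta z$, and so
\[
c_{P_t}(g)-c_{Q_t}(g)=\theta(B_pB_p^\top\alpha)_t=\epsilon\alpha_t.
\]
Each edge cost changes by at most $\theta\sigma\leq1/2$, and $NN'>2$. Paths that are not designated therefore remain longer than the designated ones. Thus $\varepsilon(g)=\epsilon\|\alpha\|_\infty\in(0,\epsilon]$. Finally, $g$ only uses paths that are shortest under $f$, so
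\[
\psi(g)=\theta\langle g,z\rangle=\theta\langle f,z\rangle+\theta^2\|z\|_2^2\geq\frac{\epsilon}{12\sigma\sqrt p}.
\]

\emph{Step 6: conclusion.} For $p=\bar p$, \eqref{eq:fast} and \eqref{eq:real} give
\[
\psi(g)\geq\frac{2^{\bar p/25}}{96\sqrt{\bar p}}\,\epsilon,\qquad\text{where }\bar p\geq\frac{kn}{16\cdot176}.
\]
This proves part (1) for a small enough absolute constant $\gamma$.

For part (2), take the largest $p\leq\bar p$ with $\epsilon\leq\sigma_p^2/(4p)$. It exists, since $p=1$ qualifies. If $p=\bar p$, the previous display applies. Otherwise, \eqref{eq:slow} and the maximality of $p$ give $\sigma_p<10\sqrt{(p+1)\epsilon}$, and \eqref{eq:real} gives $\psi(g)\geq\sqrt\epsilon/(240p)$. By \eqref{eq:fast}, $\epsilon\leq16\cdot2^{-2p/25}$. As $\epsilon\leq1/4$, this implies $p\leq38\log_2(1/\epsilon)$. Part (2) follows, after decreasing $\gamma$ if necessary.
\end{pf}

\begin{pf}\emph{(of Proposition~\ref{prop:two})}
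Theorem~\ref{thm:one} covers the case of one origin, so call the origins $1$ and $2$. Consider the pairs of circulations $(\zeta^1,\zeta^2)$ with sum $z$ such that each $\zeta^o_e$ is zero or has the sign of $z^o_e$. The pair $(z^1,z^2)$ is one of them. Circulations are orthogonal to gradients, so \eqref{eq:A} and \eqref{eq:B} give, for any such pair,
\[
\langle\delta,z\rangle=\sum_{o,e}\zeta^o_e(\delta_e-\nabla_e\phi^o)\leq\epsilon\sum_{o,e}(\zeta^o_e)^+.
\]

Choose a pair for which the set $H$ of edges with $\zeta^1_e\zeta^2_e\neq0$ is smallest. Then $H$, with directions ignored, is a forest. Indeed, if it contained a cycle, we could add a circulation along that cycle to $\zeta^1$ and subtract it from $\zeta^2$, in a direction that decreases some $|\zeta^1_e|$. Stopping when an entry first vanishes would give a pair with a smaller set $H$.

For $e\notin H$, we have $|\zeta^1_e|+|\zeta^2_e|=|z_e|$. Each $e\in H$ lies in a cut that contains no other edge of $H$, so conservation of flow gives $|\zeta^1_e|\leq\|z\|_1$. For such an edge, also $(\zeta^1_e)^++(\zeta^2_e)^+\leq|z_e|+|\zeta^1_e|$. Since $|H|\leq n-1$,
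\[
\langle\delta,z\rangle\leq\epsilon n\|z\|_1\leq\epsilon n\sqrt m\,\|z\|_2.
\]
The assumption on the latencies gives $a\|z\|_2^2\leq\langle\delta,z\rangle$ and $\|\delta\|_2^2\leq\kappa a\langle\delta,z\rangle$. The first inequality and the last display yield $a\langle\delta,z\rangle\leq\epsilon^2n^2m$. The second then yields $\|\delta\|_2\leq\epsilon n\sqrt{\kappa m}$. We conclude by \eqref{eq:reduce}, as $\delta(Q)\leq\sqrt h\,\|\delta\|_2$ for all $Q\in\mathcal P$.
\end{pf}

\begin{pf}\emph{(of Proposition~\ref{prop:sqrt})}
The equilibrium conditions give $\langle x,z\rangle\geq0$ and $\langle y,z\rangle\leq\epsilon\|d\|_1=\epsilon$. Since the latencies are nondecreasing and $1$-Lipschitz, $\|\delta\|_2^2\leq\langle\delta,z\rangle\leq\epsilon$. Thus $\delta(Q)\leq\sqrt{h\epsilon}$ for all $Q\in\mathcal P$, and \eqref{eq:reduce} applies.
\end{pf}

\end{document}
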